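\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm,algpseudocode}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Match}{\textsc{Match}}
\newcommand{\Halve}{\textsc{Halve}}
\newcommand{\Middle}{\textsc{Mid}}

\title{Noise-Free Ordinal Bayesian Optimisation:\\
For Differentiable Mat\'ern and Squared Exponential Priors,\\
Unknown Warpings Cost a Logarithm, Except in Dimension One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ordinal Bayesian optimisation models an objective as a Gaussian process seen through unknown monotone warpings of each input and of the output. We determine how the cost of optimising it from exact comparisons depends on the conditioning of the warpings. The kernel is squared exponential, or Mat\'ern with smoothness $\nu>1$. Each input warping has slope at most $K$ apart from finitely many jumps, and the output warping is any strictly increasing map. In dimension $d\ge2$, we show that $O(\log(K/\eps)\log^q(1/\eps))$ comparisons find a point whose latent value is within $\eps$ of the global minimum. This holds with probability $1-\delta$, simultaneously for all warpings with a given latent range. Here $q=3d+3$ if $\nu\le2$, and $q=1$ otherwise. The constant depends on the kernel, $d$, $\delta$ and the range, and is not explicit. For small $\delta$, the dependence on $K$ is optimal, while in dimension one $\Omega(K)$ comparisons are necessary.
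\end{abstract}

\section{Introduction}
Consider the black-box problem
\begin{equation}\label{eq:model}
\min_{x\in[0,1]^d} g(x),\qquad g(x)=h\bigl(f(\varphi_1(x_1),\dots,\varphi_d(x_d))\bigr),
\end{equation}
where $f$ is drawn from a stationary Gaussian process (GP) and $\varphi_1,\dots,\varphi_d,h$ are unknown monotone maps. Evaluations are exact, but the optimiser only sees how they are ordered.

When the maps are absent, noise-free Bayesian optimisation (BO) of a smooth GP converges at a nearly exponential rate \citep{defreitas}. Warpings extend the model to ill-conditioned and discontinuous objectives, and are usually taken from parametric families \citep{snelson,snoek}. \citet{picheny} proposed to abandon these families and retain only the order of the inputs and outputs. Their regret analysis concerns the latent points fitted by their algorithm. They give no guarantee for the original problem, on the ground that a Lipschitz assumption would undo the benefit of the approach.

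Some assumption is needed, because a warping of slope $K$ can squeeze all good points into a window of width $1/K$. What matters is whether the optimiser pays $K$ or $\log K$. The former is the cost of scanning for the window, and the latter is the number of bits needed to write down its position. It is not clear that bisection can help: a comparison does not distinguish a large change in $f$ from a negligible one, so nothing obviously indicates which half contains the window.

We settle this question for squared exponential kernels and Mat\'ern kernels with $\nu>1$, which include the Mat\'ern $3/2$ kernel used by \citet{picheny}. For a fixed accuracy and a fixed small failure probability, the optimal number of comparisons over $K$-Lipschitz input warpings is
\[
\Theta(K)\quad\text{if } d=1,\qquad\qquad \Theta(\log K)\quad\text{if } d\ge2 .
\]
For $d\ge2$, the dependence on the accuracy is polylogarithmic, finitely many jumps are allowed, and the warpings (with a given range) may be chosen after seeing $f$. The constants come from a compactness argument. These are results on query complexity, and we make no claim of practical efficiency.

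A second coordinate helps because a step along one axis can measure a step along another. We repeatedly enlarge a grid using two bisection rules based on this idea. The main step is a rigidity lemma: if the rules could be kept out of some latent interval forever, then $f$ would have more tied values than a random function can have. The grid therefore becomes dense in the latent space, at a rate that does not depend on the warping. We then construct approximate latent midpoints and run a tree search.

Several earlier guarantees are related to ours. The tree searches of \citet{munos} and \citet{bartlett} use only ranks and need no knowledge of smoothness. Their cost is governed by the number of near-optimal cells in a fixed partition of the inputs, which a warping can make polynomial in $K$. \citet{augustinsson} prove regret bounds for a finite library of differentiable warpings. \citet{karabag} and \citet{scheinberg} optimise from comparisons under convexity assumptions, and \citet{fatkhullin} treat convex functions under an unknown change of variables, with polynomial dependence on its conditioning. We know of no earlier bound for \eqref{eq:model} that is subpolynomial in $K$. Extracting a scale from an ordering of a product set is the classical idea of conjoint measurement \citep{debreu,luce}, from which we take the midpoint construction. That theory requires an additive structure. Here additivity holds only approximately and locally, in regions that the algorithm must first find.

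\section{Model}\label{sec:model}
\subsection{Definitions and main hypothesis}

\paragraph{Warpings}
Fix a \emph{latent range} $E=E_1\times\dots\times E_d$. Each $E_j\subset[0,1]$ contains $0$ and $1$ and is a finite union of disjoint closed intervals of positive length. For $K\ge1$, a \emph{$K$-warping} consists of a strictly increasing $h:\R\to\R$ and non-decreasing maps $\varphi_j:[0,1]\to E_j$ with $\varphi_j(0)=0$, $\varphi_j(1)=1$ and
\begin{equation}\label{eq:warp}
\operatorname{length}\bigl(E_j\cap[\varphi_j(x),\varphi_j(x')]\bigr)\le K(x'-x)\qquad(x\le x').
\end{equation}
If $E_j=[0,1]$, this says that $\varphi_j$ is $K$-Lipschitz. In general, $\varphi_j$ also jumps over the gaps of $E_j$, at unknown locations. No lower bound on its slope is imposed, and $h$ may be discontinuous. We call $\varphi_j(x)$ the \emph{latent image} of $x$.

\paragraph{Latent GP model}
The function $f$ is a centred GP on $\R^d$. Its kernel $k$ is isotropic, and is either squared exponential or Mat\'ern with $\nu>1$. We set $q=3d+3$ for Mat\'ern kernels with $\nu\le2$, and $q=1$ otherwise.

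\paragraph{Observations and regret}
A \emph{comparison} of two points returns the sign of $g(x)-g(x')$. The \emph{regret} of $x$ is $f(\varphi(x))-f^*$, where $f^*=\min_E f=\inf f\circ\varphi$. It refers to the true warping and the true global optimum. Regret at most $\eps$ is equivalent to $g(x)\le h(f^*+\eps)$.

\subsection{Faces and general position}
Let $d\ge2$, and pair each coordinate $j$ with the next one, $j'$, in cyclic order. The \emph{$j$-th face} consists of the points whose other coordinates are $0$. We write
\[
G_j(x,y)=g(xe_j+ye_{j'}),\qquad F_j(a,c)=f(ae_j+ce_{j'}).
\]
When working in one face, we drop $j$ and number the two axes $1$ and $2$.

Let $D$ consist of the rationals and the endpoints of the components of all the $E_j$. The \emph{lines} of a finite set $Z\subset[0,1]^2$ are the horizontal and vertical lines through its points. A line is \emph{free} if its coordinate is not in $D$. The number of \emph{ties} of $F$ on $Z$ is $|Z|-|F(Z)|$. We say that $F$ is in \emph{general position} if no finite set has more ties than free lines.

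\section{Bayesian optimisation from comparisons}
All queries have coordinates in the lattice $2^{-B}\mathbb{Z}\cap[0,1]$, and we put $\eta=K2^{-B}$. A \emph{bracket} is an ordered pair of lattice points on an axis-parallel line, in either orientation. It is \emph{closed} if its ends are equal or are lattice neighbours. Its \emph{centre} is a lattice point nearest to its middle, chosen by a fixed rule.

\subsection{Two acquisition rules}

\paragraph{Matching a value}
$\Match(p^-,p^+,z)$ is ordinary bisection. While the bracket $(p^-,p^+)$ is not closed, take its centre $p$, and set $p^-\gets p$ if $g(p)<g(z)$ and $p^+\gets p$ otherwise. The outputs are the final $p^-$ and $p^+$. The rule preserves the relation $g(p^-)<g(z)\le g(p^+)$ and uses at most $B$ comparisons.

\paragraph{Halving a rectangle}
$\Halve(x_0,x_1;y_0,y_1)$ works in a face and bisects two brackets at once, as when selecting the median of two sorted lists. It starts from $(x^-,x^+)=(x_0,x_1)$ and $(y^-,y^+)=(y_0,y_1)$. While neither bracket is closed, it takes their centres $x,y$ and performs the tests
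\[
T_1:\ G(x,y_0)\le G(x_0,y),\qquad\qquad T_2:\ G(x,y)<G(x_1,y_0).
\]
It then moves one end:
\begin{equation}\label{eq:table}
\begin{array}{c|cc}
 & T_2\text{ holds} & T_2\text{ fails}\\ \hline
T_1\text{ holds} & x^-\gets x & y^+\gets y\\
T_1\text{ fails} & y^-\gets y & x^+\gets x
\end{array}
\end{equation}
The \emph{witness} of an end is the point $(x,y)$ at which that end was last moved. The outputs are the witnesses, of which there are at most four. The rule uses at most $4B$ comparisons.

\subsection{Domain decomposition}

\paragraph{Exhaustive stage}
In each face, start from the product grid $\{0,1\}^2$. In one \emph{round}, run \Match{} for every bracket of grid points and every grid point $z$, and run \Halve{} for every choice of grid coordinates $x_0,x_1,y_0,y_1$. Then add the coordinates of all outputs to the grid. The size of the grid after $m$ rounds is bounded in terms of $m$ alone.

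\paragraph{Tree search}
A \emph{frame} is a choice, for every face $j$, of grid abscissae $x_0^j,x_1^j$ and grid ordinates $y_0^j,y_1^j$. Its root is the box whose $j$-th side joins $x_0^j$ to $x_1^j$. A frame splits a bracket $(x,x')$ of coordinate $j$ into $(x,w)$ and $(w,x')$, where $w=\Middle(x,x')$ is computed in face $j$ as follows. Run $\Halve(x,x';y_0^j,y_1^j)$. If its $x$-bracket closes, return $x^-$. Otherwise run $\Match\bigl((x,y_0^j),(x',y_0^j),(x,y^-)\bigr)$ and return the abscissa of its first output.

\subsection{Algorithm}
Algorithm~\ref{alg} combines the two stages. It cannot tell which frames are useful, so it tries all of them.

\begin{algorithm}[ht]
\caption{Ordinal optimisation with parameters $m,B,L,W$}\label{alg}
\begin{algorithmic}[1]
\State Run $m$ rounds of the exhaustive stage in every face.
\For{every frame}
  \State Keep the root box.
  \For{$i\gets1$ to $L$}
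    \State Split each kept box into $2^d$ boxes, by applying \Middle{} to each side.
    \State Rank the new boxes by the smallest value of $g$ at a corner, and keep only the best $W$.
  \EndFor
\EndFor
\State Return the best corner encountered.
\end{algorithmic}
\end{algorithm}

The number of frames is bounded in terms of $m$ and $d$, and the best $W$ boxes can be selected with a linear number of comparisons. For every objective, the total number of comparisons is therefore at most
\begin{equation}\label{eq:cost}
C(m,d)\,BLW .
\end{equation}

\section{Analysis}
Throughout this section, $d\ge2$. We first treat a fixed function $f$ under two assumptions, and then verify them for the GP.

\begin{assumption}\label{as:gp}
Every $F_j$ is continuous and in general position.
\end{assumption}

\begin{assumption}\label{as:reg}
The gradient of $f$ is $\alpha$-H\"older on $[0,1]^d$ for some $\alpha\in(0,1]$. For every $j$ and $a\in E_j$, there is $c$ in the interior of $E_{j'}$ such that both partial derivatives of $F_j$ are non-zero at $(a,c)$.
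\end{assumption}

A \emph{gap} of a compact subset of $\R$ is a bounded component of its complement. The first lemma concerns sets that neither acquisition rule is forced to enlarge. Property (P1) corresponds to \Match{} and (P2) to \Halve.

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $F$ be continuous and in general position, and let $R\subset[0,1]^2$ be a non-degenerate rectangle with corners in $D^2$. Let $S=S_1\times S_2\subset R$ be closed and contain the corners of $R$. Suppose that:
\begin{itemize}
\item[(P1)] if $(a,a')$ is a gap of $S_1$ and $c\in S_2$, then no value of $F(S)$ lies strictly between $F(a,c)$ and $F(a',c)$, and likewise with the axes exchanged;
\item[(P2)] if $(a,a')$ and $(c,c')$ are gaps of $S_1$ and $S_2$, then $F$ takes at most two values on $\{a,a'\}\times\{c,c'\}$.
\end{itemize}
Then $S=R$.
\end{lemma}
\emph{Proof.} See Appendix~A.1.

Compactness turns this into a statement that is uniform over warpings.

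\begin{lemma}[The grid fills the latent space]\label{lem:dense}
Under Assumption~\ref{as:gp}, for every $r>0$ there is $m_1=m_1(f,E,r)$ with the following property. For every $K$, every $K$-warping and every $B$ with $\eta\le2^{-m_1}$, after $m_1$ or more rounds, on both axes of every face:
\begin{itemize}
\item[(i)] every point of the latent range is within $r$ of the latent image of a grid coordinate;
\item[(ii)] every endpoint of a component of the range is within $\eta$ of such an image lying in that component.
\end{itemize}
\end{lemma}
\emph{Proof.} See Appendix~A.2.

For a continuous $f$ satisfying Assumption~\ref{as:gp}, Lemma~\ref{lem:dense} already gives any fixed accuracy with $O(\log K)$ comparisons. The next lemma is used to obtain fast convergence.

\begin{lemma}[Latent midpoints]\label{lem:mid}
Let $\nabla F$ be $\alpha$-H\"older, and let $a\ne a'$ and $c_0,c_1$ be the latent images of $x,x'$ and $y_0,y_1$. Suppose that they span a rectangle contained in $E_1\times E_2$, on which the derivatives of $F$ in the directions from $a$ to $a'$ and from $c_0$ to $c_1$ lie in $[\gamma,1/\gamma]$, with $\gamma>0$. If $|a'-a|\le\gamma^2|c_1-c_0|$, then the latent image of $\Middle(x,x')$ is within
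\[
C\bigl(|a'-a|^{1+\alpha}+\eta\bigr)
\]
of $(a+a')/2$, where $C$ depends only on $\gamma$ and the H\"older constant.
\end{lemma}
\emph{Proof.} See Appendix~A.3.

As in \citet{munos}, the width needed by the tree search is a number of near-optimal cells. Here it is counted in the latent space. Let
\[
\omega(r)=\sup\bigl\{|f(s')-f(s)-\nabla f(s)\cdot(s'-s)| : s,s'\in[0,1]^d,\ \|s'-s\|_\infty\le r\bigr\},
\]
and let $N(r)$ be the least number of cubes of side $r$ that cover $\{s\in E: f(s)\le f^*+\omega(r)+r^2\}$.

\begin{lemma}[Sample paths]\label{lem:paths}
For the GP of Section~\ref{sec:model}, almost surely, Assumptions~\ref{as:gp} and~\ref{as:reg} hold and there is $C_f<\infty$ such that $N(r)\le C_f\log^{q-1}(2/r)$ for all $r\in(0,1]$.
\end{lemma}
\emph{Proof.} See Appendix~A.4.

\begin{theorem}\label{thm:det}
Let $d\ge2$, and let $f$ satisfy Assumptions~\ref{as:gp} and~\ref{as:reg}. There is $m_0=m_0(f,E)$ such that, for all $m\ge m_0$, $K\ge1$ and $L\ge1$, Algorithm~\ref{alg} with
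\[
B\ge\log_2K+2L+m,\qquad W\ge18^d\sup\{N(r):2^{-L-m}\le r\le1\}
\]
has regret at most $2^{-L}$ for every $K$-warping.
\end{theorem}

\begin{proof}
It suffices to find one frame that produces a corner with this regret. We choose a small $\ell>0$ and then a large $m_0$, both depending only on $f$ and $E$. Note that $\eta\le2^{-2L-m}$.

\emph{The frame.} Let $s^*$ minimise $f$ on $E$. By Assumption~\ref{as:reg}, there is $\gamma>0$ and, for each $j$, a neighbourhood $U_j$ of $s_j^*$ in $[0,1]$ and a non-degenerate interval $V_j\subset E_{j'}$, such that both partial derivatives of $F_j$ have constant sign and absolute value in $[\gamma,1/\gamma]$ on $U_j\times V_j$.

By Lemma~\ref{lem:dense}, the grid has ordinates $y_0^j,y_1^j$ whose latent images lie in $V_j$ at distance at least $|V_j|/2$. It also has abscissae $x_0^j,x_1^j$ whose latent images span an interval $I_j\subset U_j\cap E_j$, with length in $[\ell/2,2\ell]$ and at distance at most $\eta$ from $s_j^*$. Part (ii) of the lemma is used here when $s_j^*$ is an endpoint of a component. Order both pairs so that $F_j$ increases along them. For small $\ell$, Lemma~\ref{lem:mid} applies to every subinterval of $I_j$, with a constant independent of $\ell$.

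\emph{The boxes.} Put $r_i=4\ell2^{-i}$. We claim that all intervals at depth $i\le L$ have latent length in $[r_i/16,r_i]$. By Lemma~\ref{lem:mid}, a child of an interval of length $\lambda$ has length $(1+\theta)\lambda/2$, with $|\theta|\le C(\lambda^\alpha+\eta/\lambda)$. If the claim holds at all depths below $i$, the sum of $|\theta|$ along a branch to depth $i$ is at most $C'(\ell^\alpha+\eta2^L/\ell)$. This is at most $1/4$ for small $\ell$ and large $m_0$. The product of the factors $1+\theta$ then lies in $[1/2,2]$, which proves the claim at depth $i$.

As \Middle{} is deterministic, the intervals at a given depth partition $I_j$. A cube of side $r_i$ therefore meets at most $18^d$ latent boxes of depth $i$.

\emph{The search.} Choose $s^\circ\in\prod_jI_j$ with $\|s^\circ-s^*\|_\infty\le\eta$, and a nested chain of latent boxes containing it. The box at depth $i$ has a corner $v$ with $\nabla f(s^\circ)\cdot(v-s^\circ)\le0$. For large $m_0$,
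\[
f(v)\le f(s^\circ)+\omega(r_i)\le f^*+C\eta+\omega(r_i)\le f^*+r_i^2+\omega(r_i).
\]
Every box ranked at least as well has a corner in the set that defines $N(r_i)$. Since $2^{-L-m}\le r_i\le1$, there are at most $18^dN(r_i)\le W$ such boxes. Hence the chain is never discarded. At depth $L$ it gives regret at most $r_L^2+\omega(r_L)\le Cr_L\le2^{-L}$, for small $\ell$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $d\ge2$, and let $f$ be a GP with a squared exponential kernel or a Mat\'ern kernel with $\nu>1$. Fix a latent range $E$ and $\delta>0$. There are a constant $C=C(k,d,E,\delta)$ and a deterministic algorithm, with inputs $K\ge1$ and $\eps\in(0,1/2]$, that makes at most
\[
C\,\log(K/\eps)\,\log^q(1/\eps)
\]
comparisons. With probability at least $1-\delta$ over $f$, its regret is at most $\eps$, simultaneously for all $K$, all $\eps$ and all $K$-warpings with range $E$.
\end{theorem}

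\begin{proof}
We may round $K$ up to a power of two. Run Algorithm~\ref{alg} with
\[
L=\lceil\log_2(1/\eps)\rceil,\qquad B=\log_2K+2L+m,\qquad W=m(L+m)^{q-1}.
\]
Let $A_m$ be the event that its regret is at most $2^{-L}$ for all $K$, $L$ and all $K$-warpings. A run depends on the warping only through its finitely many lattice values. The complement of $A_m$ is thus a countable union of projections of Borel sets, and is measurable for the completed law of $f$. By Lemma~\ref{lem:paths} and Theorem~\ref{thm:det}, almost every $f$ lies in $A_m$ for all large $m$. Hence $\Pr(A_m)\ge1-\delta$ for some $m$. The bound \eqref{eq:cost} for this $m$ concludes the proof.
\end{proof}

Theorem~\ref{thm:main} also bounds the cumulative regret over $T\ge2$ evaluations. Take $\eps=1/T$, spend two evaluations per comparison, and evaluate the output for the remaining time. On the same event, the regrets sum to at most
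\[
1+2C\,(\max\nolimits_E f-f^*)\log(KT)\log^qT .
\]

\section{Lower bounds}
The lower bounds need only continuous warpings that are fixed before $f$ is drawn.

\begin{theorem}\label{thm:lower}
Let $d\ge1$ and $E=[0,1]^d$, and let the kernel be as in Theorem~\ref{thm:main}. There is $\delta_0=\delta_0(k,d)>0$ with the following property. Let $K\ge2$ be an integer. Suppose that a possibly randomised algorithm makes at most $n$ comparisons and, for each fixed $K$-warping, has regret at most $1$ with probability at least $1-\delta_0$. Then $n\ge\log_3(K/2)$. If $d=1$, then moreover $n\ge(K-5)/8$.
\end{theorem}

\begin{proof}
The spectral density of $k$ is positive, so its reproducing kernel Hilbert space (RKHS) is dense in $C^1([0,1]^d)$. Every non-empty open subset of this space therefore has positive probability \citep{bogachev}. Take $h$ to be the identity.

Let $p_1>0$ be the probability that $f>f^*+1$ on $\{s_1=0\}\cup\{s_1=1\}$. Draw $i$ uniformly from $\{0,\dots,K-1\}$, let $\varphi_1(x)=\min\{1,\max\{0,Kx-i\}\}$, and let the other $\varphi_j$ be the identity. On this event, a successful output has $x_1\in(i/K,(i+1)/K)$. Given its random seed, the algorithm has at most $3^n$ possible outputs. It therefore fails with probability at least $p_1(1-3^n/K)$.

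For $d=1$, let $p_2>0$ be the probability that
\[
f'>0\text{ on }[0,\tfrac14]\cup[\tfrac34,1],\qquad f(\tfrac14)<f(\tfrac34),\qquad f(\tfrac12)<f(0)-1 .
\]
Draw $I$ uniformly from $\lfloor K/2\rfloor$ disjoint open intervals of length $1/K$ in $[\frac14,\frac34]$. Let $\varphi$ map $I$ linearly onto $(\frac14,\frac34)$, and the two remaining pieces linearly onto $[0,\frac14]$ and $[\frac34,1]$. On this event, $g$ is strictly increasing on $[0,1]\setminus I$, and every point there has regret above $1$.

Run the algorithm with the answers given by the function $x\mapsto x$. This run involves at most $2n+1$ points, including its output, and is independent of $f$ and $I$. If these points miss $I$, the true run is identical and fails. The failure probability is thus at least $p_2\bigl(1-(2n+1)/\lfloor K/2\rfloor\bigr)$.

Both claims follow on taking $\delta_0=p_1/2$ for $d\ge2$, and $\delta_0=\min(p_1,p_2)/2$ for $d=1$.
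\end{proof}

In dimension one, a uniform grid of $O(K/\eps)$ points has regret at most $\eps$ with probability $1-\delta$, since $f$ is Lipschitz. Both bounds of Theorem~\ref{thm:lower} are therefore of the right order in $K$. The second construction also applies in any dimension to functions of $s_1$ alone, so smoothness by itself cannot replace the assumptions of Theorem~\ref{thm:det}.

\section{Concluding comments}
For the priors considered here and $d\ge2$, exact comparisons suffice to optimise globally through unknown monotone warpings, at a cost proportional to the logarithm of their steepest slope. This supports the metric-free principle of \citet{picheny}. In dimension one, the same information is no better than a scan, as far as the dependence on the slope is concerned.

Three questions remain open. The constant in Theorem~\ref{thm:main} is not explicit, and a usable algorithm would need a quantitative form of Lemma~\ref{lem:rigid}. We have not shown that the powers of $\log(1/\eps)$ are optimal. Finally, our verification of general position uses Lipschitz paths, so it does not cover Mat\'ern kernels with $\nu\le1$.

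\section*{Appendix A.1: Proof of Lemma~\ref{lem:rigid}}
An \emph{edge} is a segment $[a,a']\times\{c\}$, where $(a,a')$ is a gap of $S_1$ and $c\in S_2$, or a similar segment with the axes exchanged. A \emph{cell} is the closure of a product of two gaps. An edge is \emph{visible} if $F$ differs at its ends. By (P1), the end values of a visible edge bound a gap of the compact set $Y=F(S)$. By general position, the four corners of $R$ have distinct values.

\paragraph{Step 1: visible edges lie on isolated lines.}
Suppose that $[a,a']\times\{c\}$ is visible and $c$ is not isolated in $S_2$. For $\tilde c\in S_2$ close to $c$, the values $F(a,\tilde c)$ and $F(a',\tilde c)$ bound a gap of $Y$ that overlaps the gap at height $c$. The two gaps are then equal. Five such heights give $10$ points with $2$ values on $7$ lines, hence $8$ ties. This contradicts general position. The same argument applies to vertical edges.

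\paragraph{Step 2: clusters are small.}
Fix a gap $(\tau,\tau')$ of $Y$, and call an edge \emph{crossing} if its end values are $\tau$ and $\tau'$. By Step~1, a crossing edge is a side of two cells, or of one cell if it is contained in $\partial R$. By (P2), a cell with a crossing side has all its corner values in $\{\tau,\tau'\}$. It therefore has at least two crossing sides. Join two such cells when they share a crossing side, and call the connected components \emph{clusters}.

Four connected cells have $9$ corners on $6$ lines if they form a $2\times2$ block, and $10$ corners on $7$ lines otherwise. Within a cluster, they would give $7$ or $8$ ties respectively, which is impossible. So a cluster has $n\le3$ cells. It then has $2n+2$ corners, $2n$ ties and $n+3$ lines. The sides of $R$ are not free, so
\begin{equation}\label{eq:sides}
\text{at most $3-n$ of the lines of the cluster are sides of $R$.}
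\end{equation}
Only $n-1$ sides are shared between its cells, so at least $2n-2(n-1)=2$ of its crossing edges lie in $\partial R$. Hence $n\le2$.

It follows that neither $S_1$ nor $S_2$ consists of just two points. If $S_2$ did, the left side of $R$ would be a visible edge. Its cluster, for the corresponding gap of $Y$, would have three sides of $R$ among its lines, contrary to \eqref{eq:sides}.

In particular, no cell has two opposite sides in $\partial R$. If $n=1$, the cell thus has exactly two crossing edges, meeting at a corner of $R$. If $n=2$, each cell has a crossing edge in $\partial R$, and by \eqref{eq:sides} all such edges lie on one side of $R$. In both cases, \emph{the cluster has exactly two crossing edges in $\partial R$, and they share an end}. We call that end its \emph{tip}.

\paragraph{Step 3: one of $S_1,S_2$ is uncountable.}
Otherwise $Y$ is countable, and has a gap $(\tau,\tau')$ between the second and third smallest corner values of $R$. Colour a point of $S\cap\partial R$ low if $F\le\tau$ there, and high if $F\ge\tau'$. Two corners are low and two are high.

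The colour classes are compact and disjoint. Going round $\partial R$, the colour therefore changes finitely many times, each time across an edge. By (P1), these are exactly the crossing edges in $\partial R$. By Step~2, they split into pairs of consecutive edges around tips. All points that are not tips thus have the same colour. The two corners of the other colour must be tips, so their values are both $\tau$ or both $\tau'$. This is a contradiction.

\paragraph{Step 4: there are no gaps.}
Say $S_1$ is uncountable. It has infinitely many non-isolated points, and by Step~1 no vertical edge above such a point is visible. If $S_2$ had two gaps, five of these abscissae would give at least $10$ ties on at most $9$ lines. So $S_2$ has at most one gap. Since it has more than two points, it contains an interval.

Suppose that $S_1$ has a gap. By Step~1, its edges at three rational heights inside this interval are not visible. They give at least $3$ ties with at most $2$ free lines, which is impossible. So $S_1$ is an interval. The same argument with the axes exchanged shows that $S_2$ has no gap. \qed

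\section*{Appendix A.2: Proof of Lemma~\ref{lem:dense}}
It suffices to treat one face.

\paragraph{The limit set.}
Suppose that (i) fails for some $r$. Since grids only grow, there is a sequence of runs, indexed by $n$, with $\eta_n\to0$ and with a latent grid that is not $r$-dense after $n$ rounds. The size of the grid after $i$ rounds is bounded independently of $n$. Along a diagonal subsequence, for every $i$, the latent grid after $i$ rounds converges in Hausdorff distance to a finite product set $S^{(i)}$. These sets increase with $i$. Let $S=S_1\times S_2\subset E_1\times E_2$ be the closure of their union.

We will show that $S=E_1\times E_2$. Then some $S^{(i)}$ is $r/2$-dense, which contradicts the choice of the runs for large $n$.

Call a gap of $S_j$ \emph{false} if it meets $E_j$. It then meets $E_j$ in positive length. By \eqref{eq:warp} and $\eta_n\to0$:
\begin{equation}\label{eq:star}
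\text{the latent ends of closed brackets cannot converge to opposite sides of a false gap.}
\end{equation}
Below, the ends of a gap may be named in either order.

\paragraph{(P1) holds for false gaps.}
Let $a,a'$ be the ends of a false gap of $S_1$, and suppose that $F(a,c)<F(z)<F(a',c)$ with $c\in S_2$ and $z\in S$. Approximate $a,a',c,z$ by $\tilde a,\tilde a',\tilde c,\tilde z$ from some $S^{(i)}$, so closely that $F(\cdot,\tilde c)<F(\tilde z)$ on the closed interval joining $a$ to $\tilde a$, and $F(\cdot,\tilde c)>F(\tilde z)$ on the one joining $a'$ to $\tilde a'$. Every point of $S_1$ between $\tilde a$ and $\tilde a'$ lies in one of these two intervals.

Round $i+1$ runs \Match{} on grid points whose latent images converge to $(\tilde a,\tilde c)$, $(\tilde a',\tilde c)$ and $\tilde z$. Along a subsequence, the latent abscissae of its outputs converge to $u^-,u^+\in S_1$, between $\tilde a$ and $\tilde a'$, with
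\[
F(u^-,\tilde c)\le F(\tilde z)\le F(u^+,\tilde c).
\]
So $u^-$ lies on the side of $a$ and $u^+$ on the side of $a'$, contrary to \eqref{eq:star}. Gaps of $S_2$ are treated in the same way.

\paragraph{(P2) holds for false gaps.}
Suppose that $F$ takes at least three values at the corners of a product of two false gaps. By (P1), no side joins a corner of smallest value to a corner of largest value. We can therefore name the ends so that both $F(a',c)$ and $F(a,c')$ lie strictly between $F(a,c)$ and $F(a',c')$, with $F(a,c)$ the smallest.

Choose open intervals $U,U',V,V'$ around $a,a',c,c'$, with $\overline U\cap\overline{U'}=\overline V\cap\overline{V'}=\emptyset$, such that these strict inequalities persist when each corner is replaced by any point of the corresponding product. For some $i$, round $i+1$ runs $\Halve(x_0,x_1;y_0,y_1)$ on grid coordinates whose latent images converge to points of $U,U',V,V'$ respectively.

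The witnesses belong to the next grid. All limit points of their latent images thus lie in $S$, and within the limiting rectangle. For large $n$, every witness therefore has its latent image in $(U\cup U')\times(V\cup V')$. On these four products, the tests behave as follows:
\[
U\times V:\ T_2\text{ holds};\qquad U'\times V':\ T_2\text{ fails};\qquad
U\times V':\ T_1\text{ holds};\qquad U'\times V:\ T_1\text{ fails}.
\]
By \eqref{eq:table}, such a witness cannot place $x^-$ in $U'$, $x^+$ in $U$, $y^-$ in $V'$ or $y^+$ in $V$. So the final $x^-,x^+,y^-,y^+$ have latent images in $U,U',V,V'$ respectively. This also holds for ends that never moved. But one of the two brackets is closed, contrary to \eqref{eq:star}.

\paragraph{Conclusion of (i).}
The gaps of $S_j$ that are not false are gaps of $E_j$. Removing them from $[0,1]$ leaves finitely many closed intervals of positive length, which cover $E_j$ and have their endpoints in $S_j\cap D$. For each product $R$ of two such intervals, Lemma~\ref{lem:rigid} applies to $S\cap R$ and gives $R\subset S$. Hence $S=E_1\times E_2$.

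\paragraph{Proof of (ii).}
The endpoints $0$ and $1$ are in the initial grid. Let $e,e'$ be the ends of a gap of $E_1$. By general position, $F$ is injective on $D^2\cap[0,1]^2$. Take two nearby rationals $c,\tilde c$ in $E_2$. After exchanging $e$ with $e'$ or $c$ with $\tilde c$ if necessary,
\[
F(e,c)<F(e,\tilde c)<F(e',c).
\]
These inequalities persist on small neighbourhoods of the three points. By (i) with a small enough $r$, the grid eventually provides a bracket from near $(e,c)$ to near $(e',c)$, and a point $z$ near $(e,\tilde c)$. In the next round, \Match{} returns lattice neighbours whose latent images lie on opposite sides of the gap. By \eqref{eq:warp}, these images are within $\eta$ of $e$ and $e'$. The same argument applies to $E_2$, and there are finitely many gaps. \qed

\section*{Appendix A.3: Proof of Lemma~\ref{lem:mid}}
After reflections, $a<a'$ and $c_0<c_1$. Put $\lambda=a'-a$. For each $u\in[a,a']$, there is a unique $v(u)\in[c_0,c_0+\lambda/\gamma^2]$ with $F(a,v(u))=F(u,c_0)$. The function $F(u,v(u))$ increases continuously from $F(a,c_0)$ to a value above $F(a',c_0)$. So there is a pair $(u,v)$ with
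\begin{equation}\label{eq:uv}
F(u,c_0)=F(a,v),\qquad F(u,v)=F(a',c_0).
\end{equation}
It satisfies $F(u,v)-F(a,v)=F(a',c_0)-F(u,c_0)$. By the mean value theorem, $(u-a)\beta=(a'-u)\beta'$, where $\beta,\beta'\ge\gamma$ are values of $\partial_1F$ at points within $C\lambda$ of each other. Since $|\beta-\beta'|\le C\lambda^\alpha$, we get $|u-(a+a')/2|\le C\lambda^{1+\alpha}$.

We next check that the latent brackets of \Halve{} always contain $u$ and $v$. Let $(s,t)$ be the latent image of the tested point. By \eqref{eq:uv} and monotonicity:
\begin{itemize}
\item if $s<u$ and $t<v$, then $T_2$ holds;
\item if $s\ge u$ and $t\ge v$, then $T_2$ fails;
\item if $s<u$ and $t\ge v$, then $T_1$ holds;
\item if $s\ge u$ and $t<v$, then $T_1$ fails.
\end{itemize}
By \eqref{eq:table}, $x^-$ moves only if $s<u$, and $x^+$ only if $s\ge u$. Likewise, $y^-$ moves only if $t<v$, and $y^+$ only if $t\ge v$.

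If the $x$-bracket closes, the latent image of the output is within $\eta$ of $u$. Otherwise $y^-$ has a latent image $\hat v\in[c_0,v]$ within $\eta$ of $v$. Then $F(a,\hat v)=F(\hat u,c_0)$ for some $\hat u\in[a,u]$ within $\eta/\gamma^2$ of $u$. The latent bracket of \Match{} always contains $\hat u$, so the latent image of its output is within $\eta$ of $\hat u$. \qed

\section*{Appendix A.4: Proof of Lemma~\ref{lem:paths}}
We use the following standard facts. Both kernels have a positive spectral density. Hence the values of $f$, or of one partial derivative, at distinct points form a non-degenerate Gaussian vector. Paths are $C^2$ for the squared exponential kernel and for $\nu>2$. The Mat\'ern spectral density is comparable to $(1+|\xi|^2)^{-\nu-d/2}$, so the RKHS is the Sobolev space $H^{\nu+d/2}(\R^d)$, with an equivalent norm. For $1<\nu\le2$, this density shows that increments of $\nabla f$ over distance $r\le1$ have variance $O(r^{2\nu-2}\log(2/r))$. By Dudley's bound \citep{adler}, $\nabla f$ then almost surely has modulus of continuity $O(r^{\nu-1}\log(2/r))$, so that
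\begin{equation}\label{eq:omega}
\omega(r)=O(r^\nu\log(2/r)).
\end{equation}
In all cases, $\nabla f$ is $\alpha$-H\"older for some deterministic $\alpha>0$.

We also use a form of Bulinskaya's lemma \citep{azais}. Let $\Phi$ be an almost surely $\beta$-H\"older random map from a compact subset of $\R^p$ to $\R^n$, whose values have uniformly bounded densities. \emph{If $n\beta>p$, then almost surely $\Phi$ has no zero.} Indeed, if the H\"older constant is at most $H$, a zero forces $|\Phi|\le Hr^\beta$ at one of the $O(r^{-p})$ points of an $r$-net. This has probability $O(r^{n\beta-p})$, which tends to $0$ with $r$.

\paragraph{Assumption~\ref{as:gp}.}
For a finite set $Z$, fix which points share which lines, the coordinates of the lines that are not free, and the partition into classes of equal value. There are countably many such choices. The $p$ free coordinates range over a countable union of compact sets on which the points are distinct. Subtracting one representative within each class expresses $n$ ties as a zero of a Lipschitz map into $\R^n$. Its values are non-degenerate Gaussian vectors with continuous covariance. If $n>p$, it almost surely has no zero.

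\paragraph{Assumption~\ref{as:reg}.}
Fix distinct $c_1,\dots,c_n$ in the interior of $E_{j'}$, with $n\alpha>1$. Almost surely, the map $a\mapsto(\partial_1F_j(a,c_i))_{i\le n}$ has no zero on $[0,1]$. So for every $a$, the derivative $\partial_1F_j(a,\cdot)$ is non-zero on some open interval in $E_{j'}$. If $\partial_2F_j(a,\cdot)$ vanished throughout that interval, three rational ordinates would give two ties with at most one free line.

\paragraph{The bound on $N$ for $C^2$ paths.}
We show quadratic growth by a generic linear perturbation, in the spirit of \citet{drusvyatskiy}. Choose affinely independent points $p_0,\dots,p_d$ outside $[0,1]^d$, and set $\kappa(s)=(k(s,p_i))_{i}$. The radial profile of $k$ has a negative derivative away from $0$, and the squared distances to the $p_i$ determine $s$ affinely. Hence $|\kappa(s)-\kappa(s')|\ge c|s-s'|$ on the cube, for some $c>0$.

Gaussian conditioning on the values $f(p_i)$ gives $f=f_0+\xi\cdot\kappa$, where $\xi$ is a non-degenerate Gaussian vector independent of $f_0$. Given $f_0$, the function $\Psi(\xi)=\min_E(f_0+\xi\cdot\kappa)$ is concave and Lipschitz. By Alexandrov's theorem, it has a second-order expansion at almost every $\xi$. At such a point there is $M>0$ with
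\[
f(s)+v\cdot\kappa(s)\ \ge\ \Psi(\xi+v)\ \ge\ f^*+v\cdot\nabla\Psi(\xi)-M|v|^2\qquad(s\in E,\ v\in\R^{d+1}).
\]
Optimising over $v$ gives $f(s)-f^*\ge|\kappa(s)-\nabla\Psi(\xi)|^2/(4M)$. At a minimiser $s^*$, this forces $\kappa(s^*)=\nabla\Psi(\xi)$. Hence $f(s)-f^*\ge c^2|s-s^*|^2/(4M)$. Since $\omega(r)=O(r^2)$, the set that defines $N(r)$ has diameter $O(r)$, and $N$ is bounded.

\paragraph{The bound on $N$ for $1<\nu\le2$.}
For a large integer $i$, put $\eps_i=i^22^{-i\nu}$ and $\rho=i^{3/\nu}2^{-i}$, and cover $[0,1]^d$ by a grid of cubes $Q$ of side $\rho$. Let $A_Q$ be the event that $f\le f^*+\eps_i$ somewhere in $Q\cap E$. Let $\mathcal B_Q$ be the set of continuous functions whose minimisers over $E$ all lie in the concentric cube $3Q$. A point lies in at most $4^d$ of these cubes, so $\sum_Q\Pr(f\in\mathcal B_Q)\le4^d$.

Rescaling a fixed smooth bump gives a function $\psi$ that equals $2\eps_i$ on $Q$ and vanishes outside $3Q$. Its RKHS norm is $\sigma\le C\eps_i\rho^{-\nu}=C/i$. On $A_Q$, we have $f-\psi\in\mathcal B_Q$. By the Cameron--Martin theorem \citep{bogachev}, the law of $f-\psi$ has a density with respect to that of $f$, whose logarithm has distribution $\mathcal N(\sigma^2/2,\sigma^2)$ under the former law. Splitting according to whether this logarithm exceeds $1$ gives
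\[
\Pr(A_Q)\le\Pr(f-\psi\in\mathcal B_Q)\le e\Pr(f\in\mathcal B_Q)+e^{-ci^2}.
\]
There are $O(2^{id})$ cubes, so the expected number of events $A_Q$ that occur is bounded uniformly in $i$. By Markov's inequality and the Borel--Cantelli lemma, almost surely at most $i^2$ of them occur, for all large $i$.

For large $i$ and $2^{-i-1}<r\le2^{-i}$, \eqref{eq:omega} gives $\omega(r)+r^2\le\eps_i$. Therefore
\[
N(r)\le i^2\,(2i^{3/\nu}+1)^d=O(i^{3d+2}),
\]
which is the required bound with $q=3d+3$. \qed

\end{document}
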